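# Causal Discovery of Linear Non-Gaussian Models with Latent Confounders without Joint Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear non-Gaussian causal models with latent confounders when no two variables are ever measured together. We show that, for generic noise distributions, the univariate marginals determine as much about the causal structure as the joint distribution does: the number of latent variables, the graph among the observed variables, and the finite set of compatible causal effects. This holds for every graph. For bounded variables, the marginals even determine the joint distribution. The proof matches complex zeros of the marginal moment generating functions. It covers almost every exponential tilt of arbitrary sub-Gaussian, non-Gaussian noise laws, and it yields a $\sqrt n$-consistent, asymptotically normal estimator. A unique factorization theorem extends identifiability to Baire-generic densities with arbitrary tails. We also determine the cost of unpaired data. No fixed number of cumulants suffices, and detecting an effect of size $\beta$ takes $\exp(\beta^{-2+o(1)})$ observations in the worst case.

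## 1 Introduction

In a linear structural equation model, non-Gaussian noise reveals the direction of causation, even under hidden confounding. Existing methods read this direction from the dependence among the variables, so they need several variables to be measured on the same units. Often this is impossible, because measurements are destructive, come from separate studies, or cannot be linked. This paper shows that joint measurements are generically unnecessary.

Let $X_1,\dots,X_p$ be observed and $L_1,\dots,L_\ell$ latent, with $\ell$ unknown. We assume that

$$X=\Lambda X+\Gamma L+\epsilon. \tag{1}$$

The non-zero entries of $\Lambda$ and $\Gamma$ are the edges of a directed acyclic graph $\mathcal G$. The $m=p+\ell$ components of $\eta=(\epsilon,L)$, which we call *sources*, are independent and non-Gaussian. The data are *unpaired*: for each $i$ we have $n$ independent draws from the law of $X_i$, and the $p$ samples are independent.

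Any marginals are compatible with independent variables, so some genericity assumption is unavoidable. Ours plays the role of faithfulness. If $X_2=\lambda X_1+\epsilon_2$, then a rescaled copy of the law of $X_1$ is a convolution factor of the law of $X_2$. For unrelated variables, this would be a coincidence. We exclude such coincidences and prove that they are exceptional.

### 1.1 Related Work

With joint observations, identifiability is due to Shimizu et al. (2006) for $\ell=0$, and to Hoyer et al. (2008) and Salehkaleybar et al. (2020) in general. Schkoda et al. (2024a) replace overcomplete independent component analysis (ICA) by rank conditions on cumulants. Chen et al. (2025) give related bivariate conditions, and Cai and Hara (2026) remove a local restriction on the number of latents. One step of Schkoda et al. (2024a) is our starting point. They analyze two variables at a time and recognize the same latent variable in different pairs by its cumulants. We ask whether a source can be recognized inside a single variable.

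Data sets with overlapping variables are treated by Tillman et al. (2008), Tsamardinos et al. (2012) and, for linear non-Gaussian models, Huang et al. (2020). Schkoda et al. (2024b) identify such a model, without latents and with some graphical exceptions, from two margins that each omit one variable. All these results use the overlap.

Two lines of work need no overlap. Sturma et al. (2023) apply ICA within each of several unpaired domains and match the recovered sources by their distributions. This is the closest precursor of our approach, but each domain must have at least as many coordinates as sources. In unlinked regression (Azadkia and Balabdaoui, 2024), the causal direction and the noise law are given, and the covariates are observed jointly. Even there, identifiability is understood only in special cases (Balabdaoui et al., 2025), some of which use singularities of moment generating functions.

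The principle that similarity between separate objects calls for a causal explanation is due to Janzing and Schölkopf (2010). Separating convolution factors through complex zeros is classical in probability (Linnik and Ostrovskii, 1977) and in blind deconvolution (Lane and Bates, 1987). Parthasarathy et al. (1962) proved that generic laws are indecomposable, and our category argument follows their pattern.

### 1.2 Contribution

Fix any graph, any faithful coefficients and any sub-Gaussian, non-Gaussian source laws. We prove that for almost every exponential tilt of these laws, the univariate marginals determine the path matrix up to the order and scale of its columns (Theorem 8). The joint distribution determines no more about the coefficients. A single estimator, which knows neither $\ell$ nor the source laws, attains the parametric rate (Theorem 14). Identifiability also holds for generic densities without any tail assumption (Theorem 11).

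Univariate samples can be extracted from any collection of data sets, so these results apply whenever each variable is recorded somewhere. To our knowledge, they are the first results that identify these models from univariate marginals. Section 6 gives lower bounds on the cumulant order and the sample size.

### 1.3 Notation

We write $M_Y(z)=\mathbb E e^{zY}$ for $z\in\mathbb C$, and $M_j=M_{\eta_j}$. A law $\nu$ is a *factor* of $\mu$ if $\mu=\nu*\nu'$ for some law $\nu'$. Non-Gaussian variables are understood to be non-constant. The set $\mathrm{de}(v)$ consists of $v$ and its observed descendants, and $\varphi$ is the standard normal density. For non-zero $z,w\in\mathbb C$, let

$$d(z,w)=|\sin(\arg z-\arg w)|=\frac{|\operatorname{Im}(z\bar w)|}{|z||w|}.$$

This is a metric on the lines $\mathbb Rz$, and $d(z,w)\le|z-w|/|z|$. The constants $c,C>0$ may change from line to line.

## 2 Preliminaries

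### 2.1 Linear Structural Equation Models

Solving (1) gives $X=B\eta$, where $B=(I-\Lambda)^{-1}(I,\Gamma)$ is the path matrix. Throughout, a *model* is assumed to satisfy two standard conditions. First, the support of each column $b_j$ is the non-empty set of observed descendants of the corresponding node. Second, no two columns are proportional. If every latent has at least two children, both conditions hold for almost all coefficients.

Let $\bar b_j$ be $b_j$ divided by its first non-zero entry, and put $\mathcal B=\{\bar b_1,\dots,\bar b_m\}$. The joint law determines $\mathcal B$ (Eriksson and Koivunen, 2004). The following description of what $\mathcal B$ determines is known (Salehkaleybar et al., 2020; Schkoda et al., 2024a).

**Lemma 1.**

a) *We have $\ell=|\mathcal B|-p$. The set $\mathrm{de}(v)$ is the smallest support of an element of $\mathcal B$ that contains $v$.*

b) *For each $v$, choose an element of $\mathcal B$ with support $\mathrm{de}(v)$ and scale its $v$th entry to one. Let these be the columns of $(I-\Lambda')^{-1}$, and call $\Lambda'$ a candidate. Then $\Lambda$ is a candidate, and every candidate occurs in a representation (1) of the joint law of $X$.*

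c) *Given $\mathcal G$ and $\Gamma$, for almost every $\Lambda$ the edges among the observed variables are exactly the entries that are non-zero in every candidate.*

*Proof.* Every support is closed under taking descendants, and the column of $\epsilon_v$ has support $\mathrm{de}(v)$. This gives a). In a topological order, the matrix chosen in b) is unit lower triangular, so $\Lambda'$ is acyclic. Declaring the remaining sources latent gives b).

For c), write $(I-\Lambda')^{-1}=(I-\Lambda)^{-1}T$. The matrix $T$ is unit lower triangular, and its columns are multiples of columns of $(I,\Gamma)$. Hence $T$ lies in a finite set that does not depend on $\Lambda$. For an edge $v\to w$, the $(w,v)$ entry of $\Lambda'=I-T^{-1}(I-\Lambda)$ is affine in $\Lambda$, with coefficient one on $\lambda_{wv}$. It therefore vanishes only on a hyperplane. ∎

So it suffices to recover $\mathcal B$.

### 2.2 Zeros of Moment Generating Functions

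If $M_Y$ is finite on $\mathbb R$, then it is entire. Its zeros are isolated, non-real and closed under conjugation. We call $Y$ *sub-Gaussian* if $M_Y(t)\le 2e^{K^2t^2}$ for some $K$ and all real $t$. Replacing $2$ by a larger constant gives the same class. Bounded variables and finite Gaussian mixtures are examples.

**Lemma 2.** *Let $Y$ and $Y'$ be sub-Gaussian.*

a) *If $M_Y$ and $M_{Y'}$ have the same zeros with multiplicities, then $M_{Y'}(z)=M_Y(z)e^{az+sz^2}$ for real $a,s$. In particular, if $Y$ is non-Gaussian, then $M_Y$ has a zero.*

b) *Every factor of the law of $Y$ is sub-Gaussian.*

*Proof.* Since $|M_Y(z)|\le M_Y(\operatorname{Re}z)$, the functions in a) have order at most two. Hadamard's factorization theorem gives the formula, and positivity on $\mathbb R$ makes $a$ and $s$ real. For b), let $Y=S+W$ with independent summands. Then $M_Y=M_SM_W$ on $\mathbb R$, both factors are finite, and $M_W(t)\ge e^{t\mathbb EW}$. ∎

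**Definition 3.** The sources are *separated* if every $M_j$ is entire and has a zero, and

$$M_j(z)=M_k(w)=0,\quad z/w\in\mathbb R\quad\Longrightarrow\quad j=k\ \text{ and }\ z=w.$$

Separation does not involve the graph or the coefficients, and it is unaffected by shifting or rescaling the sources. To see that it is generic, one parameter per source is enough. The *tilt* of a law $\mu$ by $\theta\in\mathbb R$ is the law proportional to $e^{\theta x}\mu(dx)$.

**Lemma 4.** *Let $\mu_1,\dots,\mu_m$ be sub-Gaussian and non-Gaussian, and not necessarily distinct. Their tilts by $\theta_1,\dots,\theta_m$ are separated for all $\theta\in\mathbb R^m$ outside a countable union of hyperplanes.*

*Proof.* Tilting replaces $M_j(z)$ by $M_j(z+\theta_j)/M_j(\theta_j)$, so it shifts the zeros by $-\theta_j$. Let $z=x+\mathrm iy$ and $w=x'+\mathrm iy'$ be zeros of $M_j$ and $M_k$, with $(j,z)\ne(k,w)$. The shifted zeros have a real ratio exactly when

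$$H(\theta)=y(x'-\theta_k)-y'(x-\theta_j) \tag{2}$$

vanishes. Recall that $y,y'\ne0$. If $j\ne k$ or $y\ne y'$, then $H$ is a non-constant affine function. Otherwise $H=y(x'-x)\ne0$. There are countably many pairs of zeros. ∎

## 3 Two Observed Variables

**Example 5.** Let $\epsilon_1$ and $\epsilon_2$ have the densities $\varphi(x)((x+1)^2+2)/4$ and $\varphi(x)((x+2)^2+3)/8$. Then $M_j(z)=q_j(z)e^{z^2/2}$, where

$$q_1(z)=1+\frac z2+\frac{z^2}4,\qquad q_2(z)=1+\frac z2+\frac{z^2}8 .$$

Let $X_1=\epsilon_1$ and $X_2=\lambda X_1+\epsilon_2$ with $\lambda\ne0$. The zeros of $M_{X_1}$ are $-1\pm\mathrm i\sqrt3$. Those of $M_{X_2}$ are $(-1\pm\mathrm i\sqrt3)/\lambda$ and $-2\pm2\mathrm i$. Thus each zero of the cause reappears in the effect on the same line through the origin, and the ratio of the two zeros is $\lambda$.

Confounding does not disturb this pattern.

**Lemma 6.** *Suppose the sources are separated and $M_j(\zeta)=0$. Then $M_{X_i}$ has a zero on the line $\mathbb R\zeta$ if and only if $b_{ij}\ne0$. This zero is unique, equals $\zeta/b_{ij}$, and has the multiplicity of $\zeta$. Every zero of $M_{X_i}$ arises in this way.*

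*Proof.* By independence,

$$M_{X_i}(z)=\prod_{k=1}^m M_k(b_{ik}z). \tag{3}$$

For $z\in\mathbb R\zeta$, separation shows that the $k$th factor vanishes exactly when $k=j$ and $b_{ij}z=\zeta$. ∎

Let $\mathcal L_i$ be the set of lines through the origin that contain a zero of $M_{X_i}$.

**Theorem 7.** *Suppose the sources are separated, and let $v\ne w$.*

a) *$X_v$ is an ancestor of $X_w$ if and only if $\mathcal L_v\subseteq\mathcal L_w$. The two variables have no common source if and only if $\mathcal L_v\cap\mathcal L_w=\emptyset$.*

b) *The real numbers of the form $z/z'$ with $M_{X_v}(z)=M_{X_w}(z')=0$ are exactly the ratios $b_{wj}/b_{vj}$ for the common sources $j$.*

*Proof.* Each source has a non-empty set of lines, and these sets are disjoint. By Lemma 6, $\mathcal L_i$ is their union over the $j$ with $b_{ij}\ne0$. Every source of $X_v$ enters $X_w$ exactly when $v$ is an ancestor of $w$. This gives a), and b) is immediate from Lemma 6. ∎

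For $p=2$ and $X_1\to X_2$, the ratios in b) are the $\ell+1$ candidates for $\lambda_{21}$. Schkoda et al. (2024a) obtain the same numbers as the roots of a polynomial in joint cumulants.

## 4 Arbitrary Number of Variables

### 4.1 Recovering the Effects and the Joint Distribution

A line identifies its source in all variables at once, so no recursion is needed.

**Theorem 8.** *Consider a model with separated sources.*

a) *Let $z$ be a zero of some $M_{X_i}$. Set $u_k=z/w_k$ if $M_{X_k}$ has a zero $w_k\in\mathbb Rz$, and $u_k=0$ otherwise. Up to scale, the vectors $u$ obtained in this way are exactly the columns of $B$. Hence two models with separated sources and the same univariate marginals have the same $\mathcal B$, and so the same number of latents, ancestral relations and candidates.*

b) *If the marginals are sub-Gaussian, the two models have the same joint cumulants of every order other than two.*

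c) *In the setting of b), the joint distributions coincide if $\ell=0$, or if no source in either model has a non-degenerate Gaussian factor. The latter holds whenever the $X_i$ are bounded.*

*Proof.* By Lemma 6, $z=\zeta/b_{ij}$ for a zero $\zeta$ of some $M_j$, and then $u=b_j/b_{ij}$. Every $j$ occurs, because $M_j$ has a zero and $b_j\ne0$. With Lemma 1, this proves a).

Reorder and rescale the sources $\eta'$ of the second model so that both models have path matrix $B$. All sources are sub-Gaussian by Lemma 2. By Lemma 6, $\eta_j$ and $\eta_j'$ have the same zeros with multiplicities. Hence $M_{\eta_j'}(z)=M_j(z)e^{a_jz+s_jz^2}$. The joint moment generating functions, at $t\in\mathbb R^p$, therefore differ by the factor

$$\exp\Big(\sum_j a_j\,b_j^\top t+\sum_j s_j\,(b_j^\top t)^2\Big).$$

Equality of the marginals gives $\sum_jb_{ij}a_j=0$ and $\sum_jb_{ij}^2s_j=0$ for all $i$. This proves b).

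If $\ell=0$, the matrix $(b_{ij}^2)$ is triangular up to permutation and invertible, so all $s_j$ vanish. In general, $s_j\ne0$ means that one of $\eta_j,\eta_j'$ has a Gaussian factor of variance $2|s_j|$. This is impossible for a source of a bounded variable. ∎

The exception for covariances is real. For $X_1=L+\epsilon_1$ and $X_2=L+\epsilon_2$, a Gaussian factor of $L$ can be replaced by independent Gaussian factors of $\epsilon_1$ and $\epsilon_2$.

Theorem 8 compares two generic models. An arbitrary competing explanation may overlook a shared source, but it cannot invent one or alter its coefficients.

**Proposition 9.** *Let $X$ follow a model with separated sub-Gaussian sources. Let $X'=uS+W$ have the same univariate marginals, where $u\in\mathbb R^p\setminus\{0\}$, $S$ is non-Gaussian, and $W$ is any random vector independent of $S$. Then, on its support, $u$ is proportional to a column of $B$.*

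*Proof.* By Lemma 2, $M_S$ has a zero $\xi$. If $u_i\ne0$, then $\xi/u_i$ is a zero of $M_{X_i}$. These zeros lie on one line, so Lemma 6 gives a single pair $(j,\zeta)$ with $\xi/u_i=\zeta/b_{ij}$ for all such $i$. ∎

The proof of Lemma 6 also shows that, for separated $\eta$, the law of $a^\top\eta$ determines $a\in\mathbb R^m$. So unlinked regression on independent sub-Gaussian covariates is generically identifiable in every dimension.

### 4.2 Arbitrary Tails

For heavier tails, tilts are not enough. Tilting an exponential variable only rescales it. If $\epsilon_1,\epsilon_2$ are exponential with means $1,s$ and $\lambda>0$, then the marginals of $(\epsilon_1,\lambda\epsilon_1+\epsilon_2)$ are unchanged when $\lambda$ and $s$ are swapped. Identifiability nevertheless remains generic in the topological sense.

Write $Y\simeq Y'$ if the two laws agree up to a shift.

**Definition 10.** A model is *rigid* if the following two conditions hold.

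- (R1) If $a$ is a row of $B$ or a standard basis vector, then every factor of the law of $a^\top\eta$ is, up to a shift, the law of a subsum $\sum_{j\in J}a_j\eta_j$.
- (R2) If $\eta_j\simeq s\eta_k$, then $j=k$ and $s=1$.

Fix a continuous weight $\omega:\mathbb R\to[1,\infty)$. Let $\mathcal D$ be the complete metric space of densities $f$ with $\int\omega f<\infty$, under the distance $\int\omega|f-g|$. The choice $\omega=1$ allows all densities, and $\omega(x)=1+|x|^k$ imposes $k$ finite moments.

**Theorem 11.**

a) *Two rigid models with the same univariate marginals have the same $\mathcal B$ and the same joint distribution.*

b) *For every $B$, the tuples of source densities that make the model rigid form a dense $G_\delta$ subset of $\mathcal D^m$.*

*Proof of a).* Let $(B,\eta)$ and $(B',\eta')$ be the models. The sources are non-constant by (R2) and indecomposable by (R1). If $b'_{ik}\ne0$, then $b'_{ik}\eta'_k$ gives an indecomposable factor of the law of $X_i$. So (R1) yields $b'_{ik}\eta'_k\simeq b_{ij}\eta_j$ for a single $j$. By (R2), neither $j$ nor the ratio $b_{ij}/b'_{ik}$ depends on $i$.

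Write $j=\pi(k)$ and rescale so that $\eta'_k\simeq\eta_{\pi(k)}$. Then $b'_{ik}\in\{0,b_{i\pi(k)}\}$ for all $i$, and $\pi$ is injective by (R2) for $\eta'$. If $b_{ij}\ne0$, the same argument with the models exchanged gives $k$ with $b'_{ik}\ne0$ and $\pi(k)=j$. Hence $\pi$ is bijective and $b'_k=b_{\pi(k)}$. The joint laws thus agree up to a shift, which is zero because the marginals agree. ∎

Part b) is proven in the appendix.

## 5 Estimation

Algorithm 1 applies Theorem 8 to the roots of polynomials formed from sample moments. Its parameters are $K\ge1$, $\beta,\Delta\in(0,1/2]$ and an accuracy $\alpha\in(0,1]$.

> **Algorithm 1** (Matching zeros)
>
> 1. Set $R=4K/\beta$ and $\tau=\alpha\beta\Delta/(84K)$.
> 2. For each $i$, form $\hat M_i(z)=\sum_{r=0}^{\lceil\log n\rceil}\hat m_{ir}z^r/r!$, where $\hat m_{ir}$ is the $r$th sample moment of $X_i$. Let $\hat Z_i$ be its set of roots with modulus at most $R$.
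> 3. For each $i$ and each $\hat z\in\hat Z_i$ with $|\hat z|\le2K$:
>    - Let $S$ be the set of $k$ for which some $\hat w_k\in\hat Z_k$ has $d(\hat z,\hat w_k)\le\tau$. Fix one such $\hat w_k$ for each $k\in S$.
>    - Record the vector with entries $\operatorname{Re}(\hat w_{\min S}/\hat w_k)$ for $k\in S$ and $0$ elsewhere.
> 4. Link recorded vectors whose distance in maximum norm is at most $2\alpha$. From each connected component, keep a record with smallest $|\hat z|$.
> 5. In each kept record, replace $\hat w_k$ by the mean of the roots of $\hat M_k$ within distance $\alpha$ of it, counted with multiplicity. Return the recomputed vectors.

Beyond computing moments, the algorithm finds the roots of $p$ polynomials of degree $\lceil\log n\rceil$ and makes polynomially many comparisons. Step 5 preserves the parametric rate at multiple zeros.

Call the sources *$(\rho,\Delta)$-separated* if, for all zeros $z$ of $M_j$ and $w$ of $M_k$ with modulus at most $\rho$,

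$$d(z,w)\ge\Delta\quad\text{if }j\ne k,\qquad d(z,w)\ge\Delta|z-w|\quad\text{if }j=k .$$

Let $\mathcal C(K,\beta,\Delta)$ be the class of models that satisfy the following conditions once each column of $B$ is scaled to maximum norm one.

- (C1) $M_{X_i}(t)\le2e^{K^2t^2}$ for all $i$ and real $t$, and every $M_j$ has a zero of modulus at most $K$.
- (C2) The non-zero entries of $B$ have absolute value at least $\beta$.
- (C3) The sources are $(5K/\beta,\Delta)$-separated.

Every model with separated sub-Gaussian sources lies in such a class, since a disc contains only finitely many zeros.

**Theorem 12.** *There is an absolute constant $C$ such that, for every model in $\mathcal C(K,\beta,\Delta)$, the following holds with probability at least*

$$1-\frac pn\Big(\frac K{\alpha\beta\Delta}\Big)^{CK^4/\beta^2}.$$

*Each vector recorded in Step 3 has the support of some $\bar b_j$ and is within $\alpha$ of it in maximum norm, and every $\bar b_j$ is matched in this way. In particular, all ancestral relations are recovered.*

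The number of latents enters this bound only through the constants of the class. The next lemma shows that random tilts typically give $\Delta$ of order at least $m^{-2}$. For fixed $K$ and $\beta$, the required sample size is then polynomial in $p+\ell$.

**Lemma 13.** *Suppose $M_j(t)\le2e^{K_0^2t^2}$ for all $j$, and let $\theta$ be uniform on $[-T,T]^m$. For $\rho\ge1$, the tilted sources fail to be $(\rho,\Delta)$-separated with probability at most $Cm^2\rho^9\Delta$, where $C$ depends only on $K_0$ and $T$.*

Letting the parameters vary slowly removes the need to know them.

**Theorem 14.** *Run Algorithm 1 with $K=\max(2,\lfloor(\log n)^{1/8}\rfloor)$, $\alpha=\beta=1/K$ and $\Delta=e^{-K}$. Fix any model with sub-Gaussian sources, and tilt the sources by $\theta$. For almost every $\theta\in\mathbb R^m$, with probability tending to one, the output consists of exactly $m$ vectors $\hat b_j$, which have the supports of the $\bar b_j$. Moreover, $\sqrt n(\hat b_j-\bar b_j)_{j\le m}$ converges to a centered normal law.*

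The candidates are smooth functions of $\mathcal B$, so they are estimated at the same rate. By Lemma 1c, thresholding their entries at $n^{-1/4}$ consistently recovers the graph among the observed variables for generic $\Lambda$.

## 6 The Cost of Unpaired Data

With joint data, cumulants up to an order determined by $\ell$ suffice (Schkoda et al., 2024a). With unpaired data, no fixed order detects even one edge.

**Proposition 15.** *Fix $B$, an order $k$ and bounded laws $\mu_j$ with infinite support. For $\theta\in\mathbb R^{m\times k}$, let $\eta_j$ have the law proportional to $\exp(\sum_{r=1}^k\theta_{jr}x^r)\mu_j(dx)$. For almost every $\theta$, the sources are separated, and some model with separated sources and no edges has the same marginal cumulants up to order $k$.*

*Proof.* The parameters for which separation fails form a countable union of closed sets. This union is null by Lemma 4 and Fubini's theorem.

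In each of the exponential families, the first $k$ moments have a positive definite Jacobian. So the map from $\theta_j$ to the first $k$ cumulants $\kappa_r(\eta_j)$ is a local diffeomorphism. We have $\kappa_r(X_i)=\sum_jb_{ij}^r\kappa_r(\eta_j)$, and each matrix $(b_{ij}^r)$ has rank $p$. Hence the map $\Phi$ from $\theta$ to the marginal cumulants in $\mathbb R^{p\times k}$ is a submersion.

Fix $\theta^0$. Apply the same construction to the graph without edges, using the marginals at $\theta^0$ as base laws. Its cumulant map is a local diffeomorphism, so separated models without edges attain almost every point near $\Phi(\theta^0)$. Preimages of null sets under a submersion are null. Thus the claim holds almost everywhere near each $\theta^0$. ∎

The exponential dependence on $\beta^{-2}$ in Theorem 12 is also unavoidable.

**Theorem 16.** *There is $c>0$ such that, for all small $\beta$, the class $\mathcal C(3,\beta,\beta^6)$ contains two models with $p=2$ and $\ell=0$ that have the following properties. One has an edge $X_1\to X_2$ of weight $\beta$, and the other has no edge. For unpaired samples of size $n\le e^{c/\beta^2}$, the two error probabilities of any test between them sum to at least $1/2$.*

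For this class and $p=2$, Theorem 12 shows that $n=\exp(C\beta^{-2}\log(1/\beta))$ suffices. The exponent is therefore sharp up to the logarithm. With joint data, the sample covariance distinguishes the same two models from $O(\beta^{-2})$ observations.

## 7 Discussion

In linear non-Gaussian models, pairing the observations generically adds nothing to what is identifiable about the coefficients, and it does not change the rate of estimation. Its benefit is a much smaller sample size for weak effects. Since shifts and Gaussian convolutions do not move zeros, $\mathcal B$ remains identifiable under separation even if each data set has its own unknown offset and Gaussian measurement error.

Several limitations remain. The samples must come from the same population. Symmetric or identically distributed sources are not separated, although almost all of their tilts are in the sub-Gaussian case. Theorem 11 provides no estimator, and it makes no claim about particular families such as the gamma laws. The tuning in Theorem 14 is asymptotic, and we have not studied it in simulations. Finally, it would be useful to know how much a small paired subsample reduces the cost in Theorem 16.

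## Appendix A

Here we prove Theorem 11b, Theorem 12, Lemma 13, Theorem 14 and Theorem 16.

### Proof of Theorem 11b

Let $\mathcal A$ be the finite set of vectors $a$ in (R1).

*The rigid tuples form a $G_\delta$ set.* For $a\in\mathcal A$ and $N\in\mathbb N$, consider the tuples for which the law of $a^\top\eta$ has a factor at Lévy distance at least $1/N$ from every shift of every subsum. We claim that this set is closed.

Along a convergent sequence in it, write the law of $a^\top\eta$ as that of an independent sum $Y_r+Y_r'$, where $Y_r$ is the offending factor, shifted to have median zero. Then

$$P(|Y_r'|\ge x)\le2P(|Y_r+Y_r'|\ge x),$$

so both sequences are tight. A subsequential limit of $Y_r$ is an offending factor for the limiting tuple, which proves the claim.

The failure of (R2) is also a countable union of closed conditions. To see this, restrict the scale $s$ and the shift to compact sets, with $s$ bounded away from $1$ when $j=k$.

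*The rigid tuples are dense.* It suffices to approximate compactly supported densities $g_1,\dots,g_m$. Let $h_j$ be uniform on $[0,s_j]$, and let $G_j,H_j$ be the moment generating functions of $g_j,h_j$. The zeros of $H_j$ are the non-zero integer multiples of $2\pi\mathrm i/s_j$. So we can choose $s_j$ such that $G_j$ and $H_j$ have no common zero. Put

$$f_j=(1-\delta_j)g_j+\delta_jh_j(\cdot-T^j).$$

We show that this tuple is rigid for all large $T$ and all distinct $\delta_j\in(0,1/2)$, with a threshold for $T$ that does not depend on the $\delta_j$. Letting $\delta_j\to0$ then finishes the proof.

For large $T$, the support of $f_j$ has a unique longest bounded gap, with mass $1-\delta_j$ on its left and $\delta_j$ on its right. If $\eta_j\simeq s\eta_k$, comparing these masses gives $s>0$ and $j=k$. Comparing the lengths of the gaps gives $s=1$. This is (R2).

Fix $a\in\mathcal A$ with support $S$. For $J\subseteq S$, let $t_J=\sum_{j\in J}a_jT^j$. The law $\mu$ of $a^\top\eta$ is a sum of non-zero measures $\mu_J$ translated by $t_J$. Each $\mu_J$ is supported in an interval $[-A,A]$ that does not depend on $T$ or the $\delta_j$. With indeterminates $y_j$, their Laplace transforms satisfy

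$$\sum_{J\subseteq S}M_{\mu_J}(z)\prod_{j\in J}y_j=\prod_{j\in S}F_j,\qquad F_j=(1-\delta_j)G_j(a_jz)+\delta_jH_j(a_jz)\,y_j .$$

Take $T$ so large that

$$\Big|\sum_{j\in S}n_ja_jT^j\Big|>6A\quad\text{for all non-zero }(n_j)\in\{-2,\dots,2\}^S. \tag{4}$$

Let $\mu=\nu*\nu'$. The supports of $\nu$ and $\nu'$ are compact and add up to that of $\mu$. After opposite shifts, the support of $\nu$ contains $0$, and that of $\nu'$ meets $[-A,A]$. Both supports then lie within $2A$ of the points $t_J$. So $\nu$ is a sum of measures $\nu_I$ on $[-2A,2A]$ translated by $t_I$, and likewise $\nu'$.

If $\nu_I$ and $\nu'_{I'}$ are both non-zero, then $|t_I+t_{I'}-t_J|\le5A$ for some $J$. By (4), $J$ is the disjoint union of $I$ and $I'$, and this pair contributes only to $\mu_J$. Hence the polynomial $P=\sum_IM_{\nu_I}\prod_{j\in I}y_j$ and its analogue $P'$ satisfy

$$PP'=\prod_{j\in S}F_j .$$

Over the field of meromorphic functions of $z$, each $F_j$ has degree one and is irreducible. By unique factorization, there are $J\subseteq S$ and a meromorphic function $u$ with

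$$P=u\prod_{j\in J}F_j,\qquad P'=u^{-1}\prod_{j\in S\setminus J}F_j .$$

At every $z\in\mathbb C$, both products are non-zero polynomials in $y$, because $G_j$ and $H_j$ have no common zero. The coefficients of $P$ and $P'$ are entire, so neither $u$ nor $1/u$ has a pole.

The constant terms of $P$ and $\prod_{j\in J}F_j$ are therefore functions of exponential type with the same zeros. Hadamard's theorem gives $u(z)=e^{c_0+c_1z}$. Substituting $y_j=e^{a_jT^jz}$ yields

$$M_\nu(z)=e^{c_0+c_1z}\prod_{j\in J}M_j(a_jz).$$

Evaluation on $\mathbb R$ shows that $e^{c_0}=1$ and that $c_1$ is real. This is (R1). ∎

### Proof of Theorem 12

We need two estimates.

**Lemma 17.** *If $M_{X_i}(t)\le2e^{K^2t^2}$ on $\mathbb R$, then for every $\rho>0$,*

$$\Big(\mathbb E\sup_{|z|\le\rho}|\hat M_i(z)-M_{X_i}(z)|^2\Big)^{1/2}\le4e^{16K^2\rho^2}n^{-1/2}.$$

*Proof.* For $t>0$ we have $\mathbb E|X_i|^r\le r!\,t^{-r}\,\mathbb Ee^{t|X_i|}\le4r!\,t^{-r}e^{K^2t^2}$. Take $t=4\rho$. Since $(2r)!\le4^r(r!)^2$, the standard deviation of $\hat m_{ir}\rho^r/r!$ is at most $2^{1-r}e^{8K^2\rho^2}n^{-1/2}$. The omitted terms satisfy

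$$\sum_{r>\lceil\log n\rceil}\mathbb E|X_i|^r\rho^r/r!\le2e^{16K^2\rho^2}/n. \tag{5}$$

Summing over $r\ge1$ gives the claim. ∎

**Lemma 18.** *There is an absolute constant $C$ with the following property. Let $R\ge K\ge1$ and $0<\delta\le1/2$. Let $f,g$ be entire, with $f(0)=1$ and $|f(z)|\le2e^{K^2|z|^2}$. Suppose $|f-g|<(\delta/R)^{CK^2R^2}$ on $|z|\le R+1$. Then each zero of either function in $|z|\le R$ is within $\delta$ of a zero of the other.*

*Proof.* Put $\rho=2(R+1)$ and $A=2e^{K^2\rho^2}$. By Jensen's formula, $f$ has $N\le CK^2R^2$ zeros $z_1,\dots,z_N$ in $|z|<\rho$, counted with multiplicity. Divide $f$ by the Blaschke product $\prod_r\rho(z-z_r)/(\rho^2-\bar z_rz)$.

The quotient $h$ has no zeros in this disc, and it satisfies $|h|\le A$ and $|h(0)|\ge1$. Harnack's inequality for $\log(A/|h|)$ gives $|h|\ge A^{-2}$ on $|z|\le R+1$. Let $s=\delta/(2N+1)$. At points of the latter disc with distance at least $s$ from all $z_r$,

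$$|f|\ge A^{-2}\big(s/(2\rho)\big)^N\ge(\delta/R)^{CK^2R^2}>|f-g|.$$

So each zero of $g$ in $|z|\le R$ is within $s$ of a zero of $f$. Conversely, since $2Ns<\delta$, each zero of $f$ in $|z|\le R$ is the center of a circle of radius less than $\delta$ that keeps distance $s$ from all $z_r$. Rouché's theorem places a zero of $g$ inside it. ∎

Now let $\delta=\tau/(14K)$. Apply the two lemmas, Markov's inequality and a union bound over $i$. With the probability stated in the theorem, the conclusion of Lemma 18 holds for every pair $(M_{X_i},\hat M_i)$. We work on this event.

On $|z|\le1/K$, the Schwarz lemma gives $|M_{X_i}(z)-1|\le7K|z|$. So all zeros of the $M_{X_i}$ have modulus at least $1/(7K)$. The same holds for the $M_j$, since every column has an entry $\pm1$. Moving such a zero by $\delta$ moves its line by at most $7K\delta=\tau/2$ in the metric $d$.

Let $\hat z\in\hat Z_i$ with $|\hat z|\le2K$. By (3), it is within $\delta$ of a point $\zeta/b_{ij}$ with $M_j(\zeta)=0$, and then $|\zeta|\le3K$. If $b_{kj}\ne0$, then $\zeta/b_{kj}$ is a zero of $M_{X_k}$ of modulus at most $3K/\beta$. Some point of $\hat Z_k$ is within $\delta$ of it, so $k\in S$.

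Conversely, let $k\in S$. Then $\hat w_k$ is within $\delta$ of a point $\zeta'/b_{kj'}$, where $M_{j'}(\zeta')=0$ and $|\zeta'|\le5K/\beta$. We have $d(\zeta,\zeta')\le2\tau<\Delta$. By (C3), $j'=j$ and $|\zeta-\zeta'|\le2\tau/\Delta$. Hence $S$ is the support of $b_j$, and

$$|b_{kj}\hat w_k-\zeta|\le3\tau/\Delta\le\alpha\beta|\zeta|/4\qquad(k\in S). \tag{6}$$

It follows that $\hat w_{\min S}/\hat w_k$ equals $\bar b_{kj}$ up to a relative error of at most $\alpha\beta$. Since $|\bar b_{kj}|\le1/\beta$, the absolute error is at most $\alpha$.

Finally, given $j$, choose a zero $\zeta$ of $M_j$ with $|\zeta|\le K$ and an index $i$ with $|b_{ij}|=1$. Some $\hat z\in\hat Z_i$ is within $\delta$ of $\zeta/b_{ij}$. It has $|\hat z|\le2K$, and its record matches $\bar b_j$. ∎

### Proof of Lemma 13

Only zeros of the untilted $M_j$ in $|z|\le\rho+T$ matter. By Jensen's formula, each source has at most $C\rho^2$ of them.

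Let $z=x+\mathrm iy$ be one of these zeros, and write $\mathbb E_x$ for expectation under the tilt by $x$. Since $\mathbb E_xe^{\mathrm iy\eta_j}=0$, we have $1\le|y|\,\mathbb E_x|\eta_j|$. Jensen's inequality and $M_j(x)M_j(-x)\ge1$ give

$$\exp(\mathbb E_x|\eta_j|)\le\big(M_j(x+1)+M_j(x-1)\big)M_j(-x)\le e^{C\rho^2}.$$

Hence $|y|\ge c_0\rho^{-2}$ for some $c_0\in(0,1)$.

A violation by zeros $z,w$ of different sources implies $|H(\theta)|\le\rho^2\Delta$, with $H$ as in (2). The slope of $H$ in $\theta_k$ is $-y$, so this has probability at most $C\rho^4\Delta$.

For distinct zeros of the same source, write $(w-z)/|w-z|=u+\mathrm iv$. A violation implies $|x-\theta_j|\le\rho$ and

$$|yu-v(x-\theta_j)|=\frac{|H(\theta)|}{|w-z|}\le\rho^2\Delta .$$

We may assume $\rho^4\Delta<c_0/4$, since otherwise the lemma is trivial. If $|v|\le c_0\rho^{-3}/4$, the left side is at least $c_0\rho^{-2}/4$, so no violation occurs. Otherwise the probability is at most $C\rho^5\Delta$. Summing over at most $Cm^2\rho^4$ pairs completes the proof. ∎

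### Proof of Theorem 14

Scale the columns to maximum norm one, which only rescales the coordinates of $\theta$. Apply Lemma 13 with $\rho=5K^2$ and $\Delta=e^{-K}$. The bounds are summable over integers $K$, for every $T$. By the Borel–Cantelli lemma, for almost every $\theta$ the tilted model lies in $\mathcal C(K,1/K,e^{-K})$ for all large $K$.

Next, $|z-\theta_j|=|w-\theta_j|$ has at most one solution unless $w\in\{z,\bar z\}$. So for almost every $\theta$, each tilted source has a zero $\zeta_j$ of smallest modulus that is unique up to conjugation. Fix $\theta$ with both properties.

The failure probability in Theorem 12 is at most $pn^{-1}e^{CK^7}$, which tends to zero. Since $\alpha\to0$, on the complementary event the components in Step 4 correspond exactly to the columns once $n$ is large. The $j$th component contains a record with $|\hat z|\le|\zeta_j|+\delta$. Its kept record therefore comes from a zero of $M_j$ of modulus at most $|\zeta_j|+2\delta$, which for large $n$ is $\zeta_j$ or its conjugate. The polynomials $\hat M_k$ are real, so both cases lead to the same output, and we treat the first.

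For $k$ in the support of $b_j$, let $w=\zeta_j/b_{kj}$. This is a zero of $M_{X_k}$, of multiplicity $q$, say. Fix a closed disc $U$ around $w$ that contains no other zero. Lemma 17, applied with a fixed sub-Gaussian constant, gives $\sup_U|\hat M_k-M_{X_k}|=O_P(n^{-1/2})$.

By Rouché's theorem, with probability tending to one, $\hat M_k$ has exactly $q$ roots in $U$. All of them are within $O_P(n^{-1/(2q)})=o_P(\alpha)$ of $w$. The first inequality in (6) gives $|\hat w_k-w|\le\alpha/2$. So Step 5 averages exactly these $q$ roots. By the argument principle and integration by parts, their mean $\tilde w_k$ satisfies

$$\tilde w_k-w=-\frac1{2\pi\mathrm iq}\oint_{\partial U}\log\frac{\hat M_k}{M_{X_k}}\,dz=-\frac1{2\pi\mathrm iq}\oint_{\partial U}\frac{\hat M_k-M_{X_k}}{M_{X_k}}\,dz+O_P(n^{-1}).$$

By (5), replacing $\hat M_k$ with the untruncated empirical moment generating function changes the right side by $O_P(n^{-1})$. The integral then becomes an average of independent, identically distributed, centered variables with finite variance. The multivariate central limit theorem and the delta method complete the proof. ∎

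### Proof of Theorem 16

Let $q_1,q_2$ be as in Example 5. Let $k$ be the largest multiple of $24$ with $4\beta\sqrt k\le1/10$, so that $k\asymp\beta^{-2}$. In both models, $M_{X_1}(z)=q_1(z)e^{z^2/2}$.

*The model with an edge.* Put $\sigma^2=1-\beta^2$ and $X_2=\beta X_1+\epsilon_2$, where $M_{\epsilon_2}(z)=q_2(z)e^{\sigma^2z^2/2}$. The density of $\epsilon_2/\sigma$ is

$$\varphi(x)\Big(1+\frac x{2\sigma}+\frac{x^2-1}{8\sigma^2}\Big)\ge\frac{\varphi(x)}4 .$$

The density of $X_1$ is at least $\varphi/2$. Hence $X_2$ has a density $f\ge\varphi/8$, and $M_{X_2}(z)=q_1(\beta z)q_2(z)e^{z^2/2}$.

*The model without an edge.* Let $h_r(x)=\mathbb E(x+\mathrm iN)^r$, with $N$ standard normal, be the $r$th Hermite polynomial. We use the following standard facts:

- The Laplace transform of $h_r\varphi$ is $z^re^{z^2/2}$, and $\int h_r^2\varphi=r!$.
- The roots of $h_r$ lie in $[-2\sqrt r,2\sqrt r]$.
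- $h_{r+1}=xh_r-h_r'=xh_r-rh_{r-1}$.

Let $X_2'$ be independent of $X_1$, with density $f+Q\varphi$, where

$$Q=(4\beta)^k\big(h_k+\tfrac12h_{k+1}+\tfrac18h_{k+2}\big).$$

We check that this function is non-negative. For $|x|\le4\sqrt k$, the bound $|h_r(x)|\le(|x|+\sqrt r)^r$ gives $|Q(x)|\le72k(0.6)^k\le1/8$ for small $\beta$. For $|x|>4\sqrt k$, put $t=h_{k+1}(x)/h_k(x)$. Then $|t-x|=|h_k'/h_k|\le\sqrt k/2$, so $(x+4)t\ge9k$. As $k$ is even,

$$Q(x)=(4\beta)^kh_k(x)\big((x+4)t+7-k\big)/8>0 .$$

Thus $X_2'$ is well defined, and

$$M_{X_2'}(z)=\big(q_1(\beta z)+(4\beta z)^k\big)\,q_2(z)\,e^{z^2/2}.$$

Moreover, $\int|Q|\varphi\le2(4\beta)^k\sqrt{(k+2)!}\le e^{-k}$. The total variation distance between the laws of the unpaired data is therefore at most $ne^{-k}$. This gives the testing bound.

*Both models lie in the class.* For real $t$, we have $(4\beta t)^k\le10^{-k}e^{t^2}$, $q_1(t)\le e^{|t|}$ and $q_2(t)\le e^{|t|/2}$. So all marginal moment generating functions are at most $2e^{9t^2}$. The roots of $q_1$ and $q_2$ have modulus below $3$ and arguments $\pm2\pi/3$ and $\pm3\pi/4$. This gives (C1) and (C2) for both models, and (C3) for the first.

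The remaining zeros in the second model are the points $u/\beta$ with $q_1(u)+(4u)^k=0$. On $|u|\le1/2$ we have $|q_1(u)-1|\le5/16$, so $|\arg q_1(u)|<\pi/8$. For each $\xi$ with $\xi^k=-1$, Rouché's theorem gives exactly one solution $u_\xi$ of $4u=\xi\,q_1(u)^{1/k}$ in this disc. These are all $k$ roots. They satisfy $|u_\xi|\ge1/8$ and

$$\arg u_\xi=\arg\xi+\frac{\arg q_1(u_\xi)}k .$$

The angles $\arg\xi$ are odd multiples of $\pi/k$, while $0$, $\pi$, $\pm2\pi/3$ and $\pm3\pi/4$ are even multiples. So, in the metric $d$, each $u_\xi$ is at least $c/k$ away from the real axis, from the roots of $q_1$ and $q_2$, and from $u_{\xi'}$ for $\xi'\ne\pm\xi$.

Finally, $u_\xi$ and $u_{-\xi}$ lie on opposite sides of the real axis, and $\operatorname{Im}q_1(u)=(1+\operatorname{Re}u)\operatorname{Im}(u)/2$. Hence $\arg q_1(u_\xi)$ and $\arg q_1(u_{-\xi})$ have opposite signs and absolute value at least $c/k$. This gives $d(u_\xi,u_{-\xi})\ge c/k^2$.

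All distinct zeros $z,w$ in the second model therefore satisfy $d(z,w)\ge c\beta^4$ and $|z-w|\le1/\beta$. For small $\beta$, this is (C3) with $\Delta=\beta^6$. ∎
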